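\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\xs}{\bar{x}^*}

\begin{document}
\begin{frontmatter}

\title{A phase transition in the randomized and parallel complexity of minimal norm solutions of linearly constrained convex problems with a growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov regularized primal-dual dynamics are designed to select the minimal norm solution of $\min\{f(x):Ax=b\}$. We determine how many products with $A$ and $A^T$ this selection requires in infinite-dimensional Hilbert spaces. We assume that $f$ is convex with a Lipschitz gradient, that the solution and a multiplier obey known bounds, and that the augmented primal-dual gap has a known growth function, of order at least two and small relative to the Lipschitz constant. For every such function, and with no assumption on the range of $A$, we prove upper and lower bounds at high accuracy that agree up to absolute constants in the count and in the accuracy. For growth of order $p\ge2$, accuracy $\delta$ costs $\Theta(\delta^{-\gamma(p)})$ products, where
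$$\gamma(p)=\min\Big\{2p-1,\ \frac{8(p-1)^2}{3p-2}\Big\}.$$
The two branches meet at $p=(9+\sqrt{33})/4$. The lower bound holds for randomized methods that evaluate products in parallel and are not charged for gradients or proximal points of $f$. It is attained by deterministic sequential gradient methods. If $A$ has a bounded condition number and the ordinary primal-dual gap has growth of order $p>2$, the sharp exponent is $\frac{p-2}{2p-2}\gamma(p)$, so the same transition occurs.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Problem statement and motivation}

Consider real Hilbert spaces $\mathcal X$ and $\mathcal Y$, a bounded linear operator $A:\mathcal X\to\mathcal Y$ with adjoint $A^T$, a vector $b\in\mathcal Y$, and a convex function $f:\mathcal X\to\mathbb R$ with a Lipschitz gradient. We study the problem
\begin{equation}\label{P}
\min_{x\in\mathcal X}\ f(x),\quad\text{s.t. } Ax=b.
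\end{equation}
Write $S$ for its solution set, $f^*$ for its optimal value, and $\xs=\operatorname{Proj}_S0$ for its minimal norm solution. Its augmented Lagrangian is
$$\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2,\qquad\rho\ge0.$$
A multiplier is a vector $\lambda^*$ with $\nabla f(\xs)+A^T\lambda^*=0$. All multipliers give the same primal-dual gap
\begin{equation}\label{gap}
G(x):=\mathcal L_\rho(x,\lambda^*)-f^*=f(x)-f^*-\langle\nabla f(\xs),x-\xs\rangle+\frac\rho2\|Ax-b\|^2.
\end{equation}

To reach $\xs$, Zhu, Hu and Fang \cite{ZHF} introduced the system
\begin{equation}\label{sys}
\begin{cases}
\ddot x+\frac\alpha t\dot x=-\beta(t)\big(\nabla_x\mathcal L_\rho(x,\lambda+\theta t\dot\lambda)+\epsilon(t)x\big),\\
\ddot\lambda+\frac\alpha t\dot\lambda=\beta(t)\big(A(x+\theta t\dot x)-b\big).
\end{cases}
\end{equation}
Under conditions on the parameters, they obtained $G(x(t))=\mathcal O(1/(t^2\beta(t)))$ for rapidly decaying $\beta\epsilon$, and $\liminf_{t\to\infty}\|x(t)-\xs\|=0$ for slowly decaying $\beta\epsilon$. The second result comes with no rate. Moreover, a rate in $t$ can be changed by rescaling time, so it would not measure the work performed. We therefore ask how much work any method needs in order to approximate $\xs$.

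A rate for the distance requires a growth condition. We work with the following class.

\begin{assumption}\label{AS}
Fix $L,a,\Lambda,R>0$, $\rho\ge0$, $\chi\in[5,+\infty]$, and a continuous function $\psi:[0,+\infty)\to[0,+\infty)$ such that $\psi(r)/r^2$ is positive and nondecreasing for $r>0$, and is at most $10^{-4}L$ at $r=2R$. Problem \eqref{P} satisfies:
\begin{itemize}
\item[(i)] $\nabla f$ is $L$-Lipschitz, $\|A\|\le a$, and $\|Ax\|\ge(a/\chi)\|x\|$ on $(\ker A)^\perp$;
\item[(ii)] $S\ne\emptyset$, $\|\xs\|\le R$, and there is a multiplier with $\|\lambda^*\|\le\Lambda$;
\item[(iii)] $G(x)\ge\psi(\dist(x,S))$ whenever $\dist(x,S)\le2R$.
\end{itemize}
\end{assumption}

Our main case is $\chi=+\infty$. Then, as in \cite{ZHF}, the range of $A$ need not be closed. The basic growth function is $\psi(r)=\mu r^p$ with $p\ge2$. By the \L ojasiewicz inequality, (iii) holds with such a function for every finite-dimensional semialgebraic problem with bounded $S$ and $\rho>0$. We have not optimized the constant $10^{-4}$.

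A \emph{method} knows $b$ and the data fixed in Assumption \ref{AS}, and may use a random seed. It accesses $f$ and $A$ in two ways.
\begin{itemize}
\item An \emph{$f$-query} $(x,\beta)$, with any $x\in\mathcal X$ and $\beta\ge0$, returns $x^+=\prox_{\beta f}(x)$, $f(x^+)$ and $\nabla f(x^+)$. For $\beta=0$ this is a gradient evaluation.
\item In a \emph{round}, the method submits a finite batch of vectors and receives their products with $A$ or $A^T$.
\end{itemize}
The queries and the output are measurable functions of the seed and the earlier answers. The total number of products and $f$-queries is bounded by some finite number $T$, which is otherwise unrestricted. Let $\Comp(\delta)$ be the least number of rounds with which some method, on every problem of the class, returns a point within distance $\delta$ of $\xs$ with probability at least $1/2$.

To state the answer, put $\omega(r)=\psi(r)/r$. For $0<\delta\le R/10$, let $d=\delta^2/R$ and define $D_1,D_2\in(0,d]$ by
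\begin{equation}\label{D}
\omega(D_1)=\frac{\psi(d)}{\delta},\qquad\omega(D_2)\sqrt{L\psi(D_2)}=\omega(d)^2.
\end{equation}
The left sides increase continuously and strictly from zero, and at $d$ they dominate the right sides. So $D_1$ and $D_2$ are well defined. Set
\begin{equation}\label{Phi}
\Delta=\max\{D_1,D_2\},\quad\sigma=\sqrt{L\psi(\Delta)},\quad\kappa=\frac{\sigma}{\omega(\Delta)},\quad
\Phi(\delta)=\kappa\min\Big\{\chi,\frac{a\Lambda}{\sigma}\Big\}.
\end{equation}
Then $\kappa=\Delta\sqrt{L/\psi(\Delta)}\ge100$, $\kappa\sigma=L\Delta$, and
\begin{equation}\label{kappa}
\kappa\le\frac{\sigma\delta}{\psi(d)},\qquad\kappa\le\frac{\sigma^2}{\omega(d)^2}.
\end{equation}
The first inequality is an equality if $\Delta=D_1$, and the second if $\Delta=D_2$.

For $\chi=+\infty$ and infinite-dimensional spaces, we prove that
$$\frac{\Phi(20\delta)}{3200}\le\Comp(\delta)\le C\,\Phi(\delta/11)$$
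for all small $\delta$, with an absolute constant $C$. For $\psi(r)=\mu r^p$ this gives the exponent $\gamma(p)$ of the abstract. By comparison, $\mathcal O(\delta^{-(p-1)})$ products suffice to come within $\delta$ of some solution, and $\gamma(p)\ge2(p-1)$. Selecting $\xs$ therefore at least doubles the exponent. The lower bound holds for every $\chi$. For finite $\chi$ we match it when $\rho=0$ and $\psi(r)=\mu r^p$, up to a logarithm if $p=2$.

\subsection{Related works}
\subsubsection{Tikhonov regularized dynamical systems}

System \eqref{sys} combines the primal-dual dynamics of Zeng et al. \cite{Zeng}, Bo\c t and Nguyen \cite{BN}, and Hulett and Nguyen \cite{HN} with the vanishing regularization of Attouch et al. \cite{ACR}. Later work replaced the lower limit by a limit for related systems. Zhu et al. \cite{ZHF2} did so with slow damping and regularization of both variables. Li and Xiao \cite{LX} obtained convergence to $\xs$ together with $o(t^{-2})$ residuals for a mixed-order system in finite dimension. See \cite{Ball} for the unconstrained case. These papers analyze particular trajectories and give no lower bounds over all methods.

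\subsubsection{Complexity bounds}

The closest lower bound is due to Ouyang and Xu \cite{OX}, who built on Nemirovsky \cite{Nem92}. For $\mu$-strongly convex $f$, they showed that deterministic methods need $\Omega(a\Lambda/(\mu\delta))$ oracle calls. Salim et al. \cite{Salim} settled the strongly convex case in terms of the condition number of $A$. In both results the solution is unique.

Without linear constraints, finding $\xs$ is a simple bilevel problem. Zhang et al. \cite{Zhang} showed that such problems are in general intractable for zero-respecting methods. Chen et al. \cite{Chen} obtained upper bounds for accelerated penalty methods under H\"olderian error bounds. Applying their approach to $G$ would require the unknown multiplier, and the cost of replacing it is the source of the transition found here.

We use several known tools. Restarting under a growth condition is standard \cite{RA}, and Theorem \ref{thm:pen} adapts warm-started penalty methods such as those of \cite{Chen}. Chebyshev preconditioning and lower bounds on path graphs appear in \cite{Scaman,Salim}. The count in Lemma \ref{lem:energy} is modeled on the perceptron argument \cite{Nov}. Hiding random directions behind a maximum of shifted linear functions goes back to Nemirovski \cite{Nem94}; see also \cite{WS} for proximal oracles and \cite{SER} for randomized matrix-vector queries. To our knowledge, the formula \eqref{Phi}, the method of Section \ref{sec:asc}, and the problems of Section \ref{sec:hard} are new.

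\subsection{Organization}

Section \ref{sec:min} contains basic estimates and a method for the case $\Delta=D_1$. Section \ref{sec:asc} treats the case $\Delta=D_2$ and finite $\chi$. Section \ref{sec:hard} constructs hard problems, and Section \ref{sec:low} proves the lower bound and the main theorem. Section \ref{sec:ex} evaluates the formula in examples. Three standard lemmas are collected in the Appendix.

\section{Minimization properties}\label{sec:min}

Assumption \ref{AS} is in force throughout Sections \ref{sec:min} and \ref{sec:asc}. A \emph{step} is one iteration of the accelerated method of Lemma \ref{A1}. Every step below uses at most two products and one $f$-query. The word ``small'' allows dependence on $L,a,\Lambda,R,\rho,\psi$, but not on $\chi$ or on the individual problem.

Put $\bar L=L+\rho a^2$. For $\eta>0$ define
$$P_\eta(x)=f(x)+\frac12\Big(\rho+\frac{\Lambda^2}{\eta}\Big)\|Ax-b\|^2.$$
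Its gradient is Lipschitz with constant $L_\eta=\bar L+a^2\Lambda^2/\eta$. We have $P_\eta=f^*$ on $S$, and Young's inequality gives
\begin{equation}\label{pen}
P_\eta(x)-f^*\ge G(x)-\frac\eta2,\qquad\forall x\in\mathcal X.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x\in\mathcal X$.
\begin{itemize}
\item[(i)] If $0<r\le2R$ and $G(x)\le\psi(r)$, then $\dist(x,S)\le r$.
\item[(ii)] Let $0<\delta\le R$, $d=\delta^2/R$, $\eta=\psi(d)$ and $\epsilon=\eta/(2\delta^2)$. Then
$$G(x)+\frac\epsilon2\big(\|x\|^2-\|\xs\|^2\big)\ge\frac12G(x)+\frac\epsilon2\|x-\xs\|^2-\frac\eta2.$$
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\dist(x,S)>r$. The segment from $\operatorname{Proj}_Sx$ to $x$ contains a point at distance $r$ from $S$. By convexity of $G$,
$$G(x)\ge\omega(r)\dist(x,S)>\psi(r).$$
This proves (i). Taking $r=d$, we also see that $\omega(d)\dist(x,S)\le G(x)+\eta$ for every $x$. Since $\langle\xs,\xs-\operatorname{Proj}_Sx\rangle\le0$,
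$$\|x-\xs\|^2=\|x\|^2-\|\xs\|^2+2\langle\xs,\xs-x\rangle\le\|x\|^2-\|\xs\|^2+2R\dist(x,S).$$
Multiplying by $\epsilon/2$ and using $\epsilon R=\omega(d)/2$ gives (ii).
\end{proof}

The next lemma bounds the cost of approaching $S$ without selecting a solution.

\begin{lemma}\label{lem:any}
Let $0<r\le R$. From a point $x$ with $\dist(x,S)\le2r$, one can compute $x^+$ with $G(x^+)\le\psi(r)$ in at most
\begin{equation}\label{stage}
4r\sqrt{\bar L/\psi(r)}+4a\Lambda/\omega(r)+1
\end{equation}
steps. For small $r$, such a point can be computed from the origin in at most $9a\Lambda/\omega(r)$ steps.
\end{lemma}

\begin{proof}
Let $\eta=\psi(r)$ and perform $\lceil4r\sqrt{L_\eta/\eta}\rceil$ steps on $P_\eta$. Lemma \ref{A1} with $u=\operatorname{Proj}_Sx$ gives $P_\eta(x^+)\le f^*+\eta/2$. Hence $G(x^+)\le\eta$ by \eqref{pen}.

For the second claim, choose $J$ with $2^Jr\in[R,2R)$ and apply the first claim successively with $r_j=2^{J-j}r$, $1\le j\le J$. Lemma \ref{lem:basic}(i) justifies each new stage. We have $\omega(2s)\ge2\omega(s)$, and $s/\sqrt{\psi(s)}$ is nonincreasing. The total is therefore at most
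$$8a\Lambda/\omega(r)+J\Big(4r\sqrt{\bar L/\psi(r)}+1\Big).$$
The last term is $o(1/\omega(r))$, because $\psi(r)\le Lr^2$ and $Jr\to0$.
\end{proof}

\begin{theorem}\label{thm:pen}
Suppose that Assumption \ref{AS} holds and $0<\delta\le R/10$. A deterministic method using only products and gradients finds a point within $3\delta$ of $\xs$ in at most
\begin{equation}\label{costI}
11\frac{a\Lambda\delta}{\psi(d)}+18\delta\sqrt{\frac{\bar L}{\psi(d)}}+\log_2\frac R\delta
\end{equation}
steps. If $\rho=0$ and proximal points of $f$ are used, the middle term can be omitted.
\end{theorem}

\begin{proof}
Choose $J$ with $2^J\delta\in[R/2,R)$, and put
$$\delta_j=2^{J-j}\delta,\qquad\eta_j=\psi(\delta_j^2/R),\qquad\epsilon_j=\eta_j/(2\delta_j^2).$$
We construct $x_j$ with $\|x_j-\xs\|\le3\delta_j$, starting from $x_0=0$.

Given $x_{j-1}$, perform $\lceil9\delta_j\sqrt{L_{\eta_j}/\eta_j}\rceil$ steps on $P_{\eta_j}+\frac{\epsilon_j}2\|\cdot\|^2$, with the Tikhonov term as the proximal part. Lemma \ref{A1} with $u=\xs$, together with \eqref{pen}, shows that the result $x_j$ satisfies
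$$G(x_j)+\frac{\epsilon_j}2\big(\|x_j\|^2-\|\xs\|^2\big)\le\frac32\eta_j.$$
By Lemma \ref{lem:basic}(ii), $\|x_j-\xs\|^2\le4\eta_j/\epsilon_j=8\delta_j^2$.

Stage $j$ takes at most $9a\Lambda\delta_j/\eta_j+9\delta_j\sqrt{\bar L/\eta_j}+1$ steps. Since $\eta_{j-1}\ge16\eta_j$, summation gives \eqref{costI}. If $\rho=0$ and $f$ is moved to the proximal part, then $L_\eta$ is replaced by $a^2\Lambda^2/\eta$.
\end{proof}

\section{Faster selection by multiplier ascent}\label{sec:asc}

When $\Delta=D_2$, we first solve Problem \eqref{P} to accuracy $\Delta$, without regard to the norm. The resulting point is used only to estimate the multiplier.

\begin{lemma}\label{lem:mult}
Let $s>0$, and suppose that a point $\hat x$ with $G(\hat x)\le s^2/L$ is given. In $\lceil2a\Lambda/s\rceil$ steps one can compute $\lambda_0$ with
$$\|\lambda_0\|\le\Lambda,\qquad\|A^T(\lambda_0-\lambda^*)\|^2\le10s^2.$$
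\end{lemma}

\begin{proof}
Since $f$ is convex and $\nabla f$ is $L$-Lipschitz, \eqref{gap} gives
$$\|\nabla f(\hat x)+A^T\lambda^*\|^2=\|\nabla f(\hat x)-\nabla f(\xs)\|^2\le2LG(\hat x)\le2s^2.$$
Apply Lemma \ref{A1} to $\frac12\|\nabla f(\hat x)+A^T\lambda\|^2$ on the ball $\|\lambda\|\le\Lambda$, starting from zero, with $u=\lambda^*$. The result satisfies $\|\nabla f(\hat x)+A^T\lambda_0\|^2\le3s^2$. Finally, $(\sqrt2+\sqrt3)^2\le10$.
\end{proof}

Put $\eta=\psi(d)$, $\epsilon=\eta/(2\delta^2)$ and $B=\{x:\|x\|\le R\}$. Let $M$ be a positive, self-adjoint, boundedly invertible operator on $\mathcal Y$ with $A^TMA\le\mathrm{Id}$. Consider the iteration
\begin{equation}\label{ascent}
\begin{cases}
x_k\in B\text{ minimizes }\mathcal L_\rho(\cdot,\lambda_k)+\frac\epsilon2\|\cdot\|^2\text{ over }B\text{ up to an error }\eta,\\
\lambda_{k+1}=\lambda_k+\frac{\eta}{2d^2}M(Ax_k-b).
\end{cases}
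\end{equation}
As in System \eqref{sys}, only the primal variable is regularized.

\begin{lemma}\label{lem:energy}
If $\langle M^{-1}(\lambda_0-\lambda^*),\lambda_0-\lambda^*\rangle\le28n\,\omega(d)^2$ for an integer $n\ge1$, then
$$\Big\|\frac1n\sum_{k=0}^{n-1}x_k-\xs\Big\|\le11\delta.$$
\end{lemma}

\begin{proof}
Define $\mathcal E_k=\frac{d^2}{\eta}\langle M^{-1}(\lambda_k-\lambda^*),\lambda_k-\lambda^*\rangle$ and $v_k=Ax_k-b$. Then $\mathcal E_0\le28n\eta$ and
$$\mathcal E_{k+1}-\mathcal E_k=\langle\lambda_k-\lambda^*,v_k\rangle+\frac{\eta}{4d^2}\langle Mv_k,v_k\rangle.$$
Comparing $x_k$ with $\xs\in B$ in \eqref{ascent} gives
$$G(x_k)+\langle\lambda_k-\lambda^*,v_k\rangle+\frac\epsilon2\big(\|x_k\|^2-\|\xs\|^2\big)\le\eta.$$
Hence, by Lemma \ref{lem:basic}(ii),
$$\langle\lambda_k-\lambda^*,v_k\rangle\le\frac32\eta-\frac12G(x_k)-\frac{\eta}{4\delta^2}\|x_k-\xs\|^2.$$
Let $r=\dist(x_k,S)\le2R$. Since $v_k=A(x_k-\operatorname{Proj}_Sx_k)$, we have $\langle Mv_k,v_k\rangle\le r^2$. The monotonicity of $\psi(r)/r^2$ gives $\eta r^2/d^2\le\eta+\psi(r)\le\eta+G(x_k)$. Consequently,
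$$\mathcal E_{k+1}-\mathcal E_k\le\frac74\eta-\frac{\eta}{4\delta^2}\|x_k-\xs\|^2.$$
Summation yields $\frac1n\sum_{k<n}\|x_k-\xs\|^2\le119\delta^2$, and convexity completes the proof.
\end{proof}

\begin{theorem}\label{thm:up}
Suppose that Assumption \ref{AS} holds. For all small $\delta$, a deterministic method finds a point within $11\delta$ of $\xs$ using at most $Ca\Lambda/\omega(\Delta)$ products and gradient evaluations, and no other queries. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
If $\Delta=D_1$, apply Theorem \ref{thm:pen}. The first term of \eqref{costI} equals $11a\Lambda/\omega(\Delta)$ and dominates the other two as $\delta\to0$.

Suppose that $\Delta=D_2$. Apply Lemma \ref{lem:any} with $r=\Delta$ and then Lemma \ref{lem:mult} with $s=\sigma$. Since $\sigma\ge\omega(\Delta)$, this produces $\lambda_0$ in $\mathcal O(a\Lambda/\omega(\Delta))$ steps.

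Let $m=\lceil a\Lambda/\sigma\rceil$ and $M=q(AA^T)$, where $q$ is the polynomial of Lemma \ref{A2}. Then $A^TMA\le\mathrm{Id}$ and $M^{-1}\le2(AA^T+a^2m^{-2}\mathrm{Id})$. By the equality case of \eqref{kappa},
$$\langle M^{-1}(\lambda_0-\lambda^*),\lambda_0-\lambda^*\rangle\le2(10\sigma^2+4\sigma^2)=28\kappa\,\omega(d)^2.$$
So Lemma \ref{lem:energy} applies with $n=\lceil\kappa\rceil$.

It remains to count the work in \eqref{ascent}. A multiplier update takes at most $2m$ products. The primal subproblem is $\epsilon$-strongly convex; let $x^\circ$ be its minimizer. By Lemma \ref{A1}, $\lceil4\sqrt{\bar L/\epsilon}\rceil$ steps from $x\in B$ give an objective error at most $\frac\epsilon8\|x-x^\circ\|^2$, and hence halve the distance to $x^\circ$. After $\lceil\log_2(R/\delta)\rceil$ such runs from the origin, the error is at most $\eta$. The number of steps used is
$$\mathcal O\Big(\big(1+\delta\sqrt{\bar L/\eta}\big)\log(R/\delta)\Big)=o(\eta^{-1/2}).$$
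This is $o(m)$, because $m\ge a\Lambda/\sqrt{L\eta}$. Thus \eqref{ascent} costs $\mathcal O(nm)=\mathcal O(a\Lambda/\omega(\Delta))$ in total.
\end{proof}

For finite $\chi$, the multiplier estimate can be refreshed after every stage.

\begin{theorem}\label{thm:closed}
Suppose that Assumption \ref{AS} holds with $\chi<+\infty$, $\rho=0$ and $\psi(r)=\mu r^p$. For all small $\delta$, a deterministic method finds a point within $11\delta$ of $\xs$ using at most $C_p\chi\kappa$ products if $p>2$, and at most $C_p\chi\kappa\log(R/\delta)$ products if $p=2$. Here $C_p$ depends only on $p$, and $f$-queries are not counted.
\end{theorem}

\begin{proof}
Take $q$ from Lemma \ref{A2} with $m=\lceil\chi\rceil$, and put $A'=A^Tq(AA^T)A$ and $b'=A^Tq(AA^T)b$. The operator $A'$ is self-adjoint, vanishes on $\ker A$, and has spectrum in $[1/4,1]$ on $(\ker A)^\perp$. A product with $A'$ costs at most $2m$ original products. We count products with $A'$ from now on.

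For $w\in\mathcal X$, consider the problem
$$\mathrm P(w):\qquad\min_x\ f(x)+\langle w,A'x-b'\rangle,\quad\text{s.t. }A'x=b'.$$
It has the same solution set as \eqref{P} and, by \eqref{gap}, the same gap. Since $\nabla f(\xs)\in(\ker A)^\perp$, it has a multiplier of norm at most $4\|\nabla f(\xs)+A'w\|$. For $w_0=0$ this is at most $\Lambda_0=4a\Lambda$.

Let $r_j=2^{J-j}\Delta$ with $r_0\in[R,2R)$, let $\sigma_j=\sqrt{L\psi(r_j)}$, and start from $x=0$. At stage $j$, apply to $\mathrm P(w_{j-1})$ the first part of Lemma \ref{lem:any} with $r=r_j$, and then Lemma \ref{lem:mult} with $s=\sigma_j$. Add the resulting multiplier estimate to $w_{j-1}$ to obtain $w_j$. Then $\|\nabla f(\xs)+A'w_j\|\le\sqrt{10}\,\sigma_j$, so $\mathrm P(w_j)$ has the multiplier bound $\Lambda_j=13\sigma_j$.

The cost of the first stage is bounded independently of $\delta$ and $\chi$. For $j\ge2$ we have $\Lambda_{j-1}=13\cdot2^{p/2}\sigma_j$, so by \eqref{stage} stage $j$ costs $\mathcal O_p(\sqrt{L/\mu}\,r_j^{1-p/2})$. The sum is $\mathcal O_p(\kappa)$ if $p>2$, and $\mathcal O(\kappa\log(R/\delta))$ if $p=2$.

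We are left with $\mathrm P(w_J)$, whose operator norm is at most $1$ and whose multiplier bound is $13\sigma$. If $\Delta=D_1$, the proximal version of Theorem \ref{thm:pen} takes at most $143\kappa+\log_2(R/\delta)$ steps, by \eqref{kappa}. For $p>2$ the logarithm is $o(\kappa)$. If $\Delta=D_2$, Lemma \ref{lem:energy} applies with $M=\mathrm{Id}$, $\lambda_0=0$ and $n=\lceil7\kappa\rceil$. Since $\rho=0$, iteration $k$ needs only the products $A'\lambda_k$ and $A'x_k$, and its subproblem is solved by $f$-queries.
\end{proof}

\section{A family of hard problems}\label{sec:hard}

The constraint constructed below conserves a flow along a path with $n$ exits, and a solution may use any exit. A flow that is cut off partway is close to the solution using the next exit. This lets $f$ conceal the rest of the path while retaining the growth condition. The minimal norm solution will have a component that can be found only at the end of the path.

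In this section and the next, $\mathcal X$ and $\mathcal Y$ are infinite-dimensional. Fix the data of Assumption \ref{AS} and $\delta\le R/10$ with $\sigma\le a\Lambda/8$. Define
$$n=\Big\lfloor\frac\kappa{100}\Big\rfloor,\quad m=\Big\lfloor\min\Big\{\frac\chi5,\frac{a\Lambda}{8\sigma}\Big\}\Big\rfloor,\quad N=nm,\quad\varphi=\frac{24\sigma}{\sqrt\kappa},\quad h=\frac{\psi(d)}{\varphi},\quad\vartheta=\frac{\varphi}{Lh}.$$
Then $n,m\ge1$, $n\ge\kappa/200$ and $N\ge\Phi(\delta)/3200$. From \eqref{kappa} and $\kappa\sigma=L\Delta$ we obtain
\begin{equation}\label{par}
h\le\frac d{24},\qquad\sqrt n\,h\le\frac\delta{240},\qquad\frac{3n^{3/2}\varphi}{L}\le\frac\Delta{12},\qquad\frac{n\varphi^2}{L}\ge2\psi(\Delta).
\end{equation}

\paragraph{The operator}
Let $K$ be a positive integer and let $U_1,\dots,U_N$ be orthogonal $K\times K$ matrices. Fix a unit vector $u_0\in\mathbb R^K$ and put $u_j=U_ju_{j-1}$. Identify a subspace of $\mathcal X$ with the space of vectors
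$$(s,y_1,\dots,y_{N-1},w_1,\dots,w_n,t),\qquad s\in\mathbb R,\quad y_j,w_k,t\in\mathbb R^K,$$
and a subspace of $\mathcal Y$ with $(\mathbb R^K)^N$. The blocks $s,y_j,w_k,t$ have \emph{levels} $0,j,km,N$, respectively. Let $\Pi_j$ be the orthogonal projection onto the blocks of level at most $j$. Let $\mathbf s$ be the unit vector of the block $s$, and let $\mathbf t$ have $u_N$ in the block $t$ and zero elsewhere.

Define $A$ to vanish on the orthogonal complement of the blocks, and put
\begin{equation}\label{Adef}
(Ax)_j=\frac a3\Big(U_j^T\big(y_j+m^{-1/2}w_{j/m}\big)-y_{j-1}\Big),\qquad1\le j\le N.
\end{equation}
Here $y_0=y_N=0$, and $w_{j/m}=0$ unless $m$ divides $j$. The only nonzero blocks of $A^T\lambda$ are
\begin{equation}\label{AT}
y_j=\frac a3(U_j\lambda_j-\lambda_{j+1}),\qquad w_k=\frac a{3\sqrt m}U_{km}\lambda_{km}.
\end{equation}
Set $\lambda_j^*=-(3\varphi\sqrt m/a)u_{j-1}$ and $g=-A^T\lambda^*$. Thus $g$ has the blocks $w_k=\varphi u_{km}$, and all its other blocks vanish.

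\paragraph{The solutions}
For $1\le k\le n$, let $\pi_k$ have the blocks $y_j=hm^{-1/2}u_j$ for $j<km$ and $w_k=hu_{km}$, with all other blocks zero. Then
$$\|\pi_k\|\le\sqrt{2n}\,h,\qquad A\pi_k=\frac{ah}{3\sqrt m}(u_0,0,\dots,0).$$
Put
$$\nu=\vartheta\Big(n\pi_n+\sum_{i=1}^n\pi_i\Big),\qquad\zeta=\nu-\frac gL,\qquad b=(1+2n\vartheta)A\pi_1.$$
Note that $b$ does not depend on the matrices $U_j$. Since $\vartheta h=\varphi/L$, subtracting $g/L$ cancels exactly the $w$-blocks of $\vartheta\sum_i\pi_i$. So the only nonzero $w$-block of $\zeta$ is $w_n=(n\varphi/L)u_N$, and by \eqref{par},
\begin{equation}\label{zeta}
\|\zeta\|\le\|\nu\|\le2n\vartheta\sqrt{2n}\,h\le\Delta/12.
\end{equation}
Define
$$z_k=\frac R2\mathbf s+\pi_k+\zeta\quad(1\le k\le n),\qquad z_{n+1}=z_n-\frac d{12}\mathbf s+\frac\delta{10}\mathbf t,$$
and $F=\conv\{z_1,\dots,z_{n+1}\}$. Every point of $F+g/L$ is feasible, and $\langle g,z_k\rangle$ does not depend on $k$. By \eqref{par}, \eqref{zeta} and $\Delta\le d\le\delta/10$,
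\begin{equation}\label{flow}
\|\pi_k\|+\|\nu\|\le\delta/50.
\end{equation}
In particular, $\|z_k\|\le R$ and $\|z_k+g/L\|\le R$ for all $k$.

\paragraph{The objective}
Let $\tau=\psi(\Delta)/N$ and $\Gamma=\psi(\Delta)+3R\|g\|+\psi(12R)$. These numbers do not depend on $K$ or on the $U_j$. Put
$$V=\{(\Pi_jz_k,\tau j):0\le j\le N,\ 1\le k\le n+1\}\cup\{(z,\Gamma):\|z\|\le2R\},$$
\begin{equation}\label{H}
H(\xi)=\max_{(z,v)\in V}\big(\langle\xi,z\rangle-v\big)=\max\Big\{\max_{j,k}\big(\langle\xi,\Pi_jz_k\rangle-\tau j\big),\ 2R\|\xi\|-\Gamma\Big\}.
\end{equation}
Let $f$ be the Fenchel conjugate of $H+\frac1{2L}\|\cdot\|^2$. It is convex with an $L$-Lipschitz gradient. Since $\conv V$ is weakly compact, the minimax theorem gives
\begin{equation}\label{f}
f(x)=\min_{(z,v)\in\conv V}\Big(v+\frac L2\|x-z\|^2\Big).
\end{equation}

\begin{lemma}\label{lem:class}
For every choice of $K$ and $U_1,\dots,U_N$, the problem $(f,A,b)$ satisfies Assumption \ref{AS}, and $S=F+g/L$.
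\end{lemma}

\begin{proof}
By \eqref{Adef}, $\|A\|\le a$. Also $\|\lambda^*\|=3\varphi m\sqrt n/a\le7.2\,\sigma m/a\le\Lambda$. For $\lambda\in(\mathbb R^K)^N$ and $(k-1)m<j\le km$, the triangle and Cauchy--Schwarz inequalities give
$$\|\lambda_j\|^2\le2m\Big(\frac{\|\lambda_{km}\|^2}{m}+\sum_{(k-1)m<i<km}\|U_i\lambda_i-\lambda_{i+1}\|^2\Big).$$
Summing over $j$ and using \eqref{AT}, we get $\|\lambda\|^2\le18m^2a^{-2}\|A^T\lambda\|^2$. So the nonzero singular values of $A$ are at least $a/(5m)\ge a/\chi$.

Put $c=\tau N+\|g\|^2/(2L)$ and $\ell(z,v)=v-\tau N+\langle g,z_1-z\rangle$. Since $z_1+g/L$ is feasible, $\langle\lambda^*,Ax-b\rangle=-\langle g,x-z_1-g/L\rangle$. Completing the square in \eqref{f} yields
\begin{equation}\label{square}
\mathcal L_0(x,\lambda^*)-c=\min_{(z,v)\in\conv V}\Big(\frac L2\Big\|x-z-\frac gL\Big\|^2+\ell(z,v)\Big).
\end{equation}
We claim that
\begin{equation}\label{vertex}
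\ell(z,v)\ge\psi(4\dist(z,F)),\qquad\forall(z,v)\in V.
\end{equation}
For the points $(z,\Gamma)$, this follows from $\|z-z_1\|\le3R$ and the choice of $\Gamma$. At $(z_k,\tau N)$ both sides vanish. It remains to consider $(z,v)=(\Pi_jz_k,\tau j)$ with $j<N$. Put $k'=\min\{k,n\}$, and note that $\ell(z,v)\ge\langle g,z_k-z\rangle-\psi(\Delta)$.

\textbf{Case I:} $k'm\le j$. Then $k<n$, and only $\zeta$ is truncated. Hence $\dist(z,F)\le\Delta/12$ and $\langle g,z_k-z\rangle=n\varphi^2/L$. By \eqref{par}, $\ell(z,v)\ge\psi(\Delta)$, which gives \eqref{vertex}.

\textbf{Case II:} $k'm>j$. The exit of $\pi_{k'}$ is removed as well. So $\langle g,z_k-z\rangle=\varphi h+n\varphi^2/L$, and $\ell(z,v)\ge\psi(d)$. Choose $i$ with $(i-1)m\le j<im$. Then $\Pi_j\pi_{k'}=\Pi_j\pi_i$ and $\|\pi_i-\Pi_j\pi_i\|\le\sqrt2\,h$. Therefore
$$\|z-z_i\|\le\sqrt2\,h+\|\zeta\|+\frac d{12}\le\frac d4,$$
which again gives \eqref{vertex}.

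Now let $(z,v)\in\conv V$ and $r=\dist(z,F)$. Then $\ell(z,v)\ge0$. If $r>0$, the monotonicity of $\omega$ gives $\psi(r')\ge\omega(2r)r'-\psi(2r)$ for all $r'\ge0$. Insert this into \eqref{vertex} and average. Since $\ell$ is affine and $\dist(\cdot,F)$ is convex,
$$\ell(z,v)\ge4r\,\omega(2r)-\psi(2r)=\psi(2\dist(z,F)).$$

Let $x$ be at distance $r$ from $F+g/L$. For every $z$, either $\|x-z-g/L\|\ge r/2$ or $\dist(z,F)\ge r/2$. By \eqref{square},
$$\mathcal L_0(x,\lambda^*)-c\ge\min\{Lr^2/8,\psi(r)\}.$$
The left side vanishes on $F+g/L$, whose points are feasible. Thus $S=F+g/L$, $f^*=c$, and $\lambda^*$ is a multiplier. For $r\le2R$ the minimum equals $\psi(r)$. So the growth condition holds for $\rho=0$, and hence for every $\rho\ge0$. Finally, $\|\xs\|\le\|z_1+g/L\|\le R$.
\end{proof}

\begin{lemma}\label{lem:far}
The minimal norm solution satisfies $\langle\xs,\mathbf t\rangle\ge3\delta/40$.
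\end{lemma}

\begin{proof}
Write $\xs$ as a convex combination of the points $z_k+g/L$, and let $\alpha$ be the weight of the last one. By \eqref{flow},
$$\Big(\frac R2-\frac{\alpha d}{12}\Big)^2\le\|\xs\|^2\le\Big\|z_{n+1}+\frac gL\Big\|^2\le\Big(\frac R2-\frac d{12}\Big)^2+\frac{\delta^2}{100}+\frac{\delta^2}{2500}.$$
Hence $(1-\alpha)\frac d{12}\cdot\frac R2\le\frac{\delta^2}{96}$. Since $dR=\delta^2$, we get $\alpha\ge3/4$. The claim follows from $\langle\xs,\mathbf t\rangle=\alpha\delta/10$.
\end{proof}

\section{The lower bound for randomized methods}\label{sec:low}

We now show that each round exposes at most one new vector $u_j$. For $0\le r<N$, define $H_r$ by \eqref{H} with $j$ restricted to $j\le r$. It depends on the matrices only through $u_1,\dots,u_r$. For each block of level $i>r$, take the unit vector that has $u_i$ in this block and zero elsewhere. Let $Q_r$ be the orthogonal projection onto the span of these at most $2N$ orthonormal vectors.

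For an $f$-query $(x,\beta)$, let $\xi$ be the unique minimizer of
\begin{equation}\label{dual}
H(\xi)+\frac12\Big(\frac1L+\beta\Big)\|\xi\|^2-\langle x,\xi\rangle.
\end{equation}
Its optimality condition says that $\xi=\nabla f(x-\beta\xi)$. The answer to the query is therefore
$$x^+=x-\beta\xi,\qquad f(x^+)=\langle\xi,x^+\rangle-H(\xi)-\frac{\|\xi\|^2}{2L},\qquad\nabla f(x^+)=\xi.$$
The \emph{$r$-truncated answer} is defined by the same formulas with $H_r$ in place of $H$.

\begin{lemma}\label{lem:trunc}
If the vector $\xi$ of an $r$-truncated answer satisfies $\|Q_r\xi\|\le(\tau/\Gamma)\|\xi\|$, then this answer is the true one.
\end{lemma}

\begin{proof}
Since $H\ge H_r$, it suffices to prove $H(\xi)=H_r(\xi)$, for then $\xi$ also minimizes \eqref{dual}. If $\|\xi\|\ge\Gamma/R$, then $2R\|\xi\|-\Gamma\ge R\|\xi\|$, and the last term of \eqref{H} attains both maxima. Otherwise $\|Q_r\xi\|\le\tau/R$. For $j>r$, the vector $(\Pi_j-\Pi_r)z_k$ lies in the range of $Q_r$ and has norm at most $R$. Hence
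$$\langle\xi,\Pi_jz_k\rangle-\tau j\le\langle\xi,\Pi_rz_k\rangle+\tau-\tau j\le\langle\xi,\Pi_rz_k\rangle-\tau r\le H_r(\xi).$$
\end{proof}

\begin{theorem}\label{thm:low}
Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional, fix the data of Assumption \ref{AS}, and let $0<\delta\le R/10$ satisfy $\sigma\le a\Lambda/8$. For every randomized method using fewer than $\Phi(\delta)/3200$ rounds, there is a problem satisfying Assumption \ref{AS} on which the output $\hat x$ obeys
$$\mathbb P\big(\|\hat x-\xs\|\le\delta/20\big)\le1/10.$$
\end{theorem}

\begin{proof}
By adding empty rounds, we may assume that the method uses exactly $N-1$ rounds. Let $T\ge1$ bound its total number of products and $f$-queries. Take $K>T$, and let $U_1,\dots,U_N$ be independent Haar distributed matrices, independent of the seed.

Consider the \emph{modified run}, in which products are answered truthfully and an $f$-query made after exactly $r$ rounds receives the $r$-truncated answer. By \eqref{Adef} and \eqref{AT}, a product with $A$ or $A^T$ is computed from one product with $U_j^T$ or $U_j$ for each $j$.

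For $1\le r\le N$, let $\mathcal G_r$ be the $\sigma$-field generated by the seed, all $U_i$ with $i\ne r$, and the products with $U_r$ and $U_r^T$ in rounds $1,\dots,r-1$ of the modified run. The functions $H_0,\dots,H_{r-1}$ do not involve $U_r$. So everything that occurs before round $r$ is answered is $\mathcal G_r$-measurable. This includes the batch submitted in round $r$ and, for $r=N$, the output.

Among those products, consider the arguments given to $U_r$ and the results returned by $U_r^T$. Let $E_r\subseteq\mathbb R^K$ be their span. Then $\dim E_r\le T$ and $E_1=\{0\}$. For $r\ge2$, the space $E_r$ is also $\mathcal G_{r-1}$-measurable, because $U_r$ and the batches of rounds $1,\dots,r-1$ are.

Put $\iota=\sqrt{T/(K-T)}$. We claim that every $\mathcal G_r$-measurable subspace $W\subseteq\mathbb R^K$ of dimension at most $T$ satisfies
\begin{equation}\label{hidden}
\big(\mathbb E\|\operatorname{Proj}_Wu_r\|^2\big)^{1/2}\le r\iota.
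\end{equation}
To prove this by induction, write
$$u_r=U_r\operatorname{Proj}_{E_r}u_{r-1}+U_r\operatorname{Proj}_{E_r^\perp}u_{r-1}.$$
The first term is zero for $r=1$. For $r\ge2$ its root mean square norm is at most $(r-1)\iota$, by the induction hypothesis applied to $E_r$. The vector $u_{r-1}$ is $\mathcal G_r$-measurable. By Lemma \ref{A3}, conditionally on $\mathcal G_r$, the second term is uniform on a sphere of radius at most one in a subspace of dimension at least $K-T$. Its projection onto $W$ thus has mean square norm at most $\iota^2$. This proves \eqref{hidden}.

Let $0\le r<N$ and let $\xi\in\mathcal X$ be $\mathcal G_{r+1}$-measurable. If $\xi'$ is one of its blocks, of level $i>r$, then
$$\langle\xi',u_i\rangle=\langle U_{r+2}^T\cdots U_i^T\xi',u_{r+1}\rangle,$$
where the product is empty if $i=r+1$. The first vector on the right is $\mathcal G_{r+1}$-measurable. Apply \eqref{hidden} to its span and sum over the blocks. With the convention $0/0=0$, this gives
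\begin{equation}\label{overlap}
\mathbb E\frac{\|Q_r\xi\|^2}{\|\xi\|^2}\le2N^3\iota^2.
\end{equation}

Put $\varsigma=\min\{\tau/\Gamma,\delta/(100R)\}$, which does not depend on $K$. For $r<N$ and $i\le T$, apply \eqref{overlap} to the vector $\xi$ of the $i$th $f$-query made after exactly $r$ rounds, taking $\xi=0$ if there is no such query. Apply it also to the output, with $r=N-1$. By Markov's inequality, all these vectors satisfy $\|Q_r\xi\|\le\varsigma\|\xi\|$, except on an event of probability at most
$$(NT+1)\,\frac{2N^3T}{\varsigma^2(K-T)}.$$
Choose $K$ so large that this is at most $1/10$.

Outside the exceptional event, Lemma \ref{lem:trunc} and induction over the queries show that the true run coincides with the modified run. Moreover, $|\langle\hat x,\mathbf t\rangle|\le\varsigma\|\hat x\|$. If $\|\hat x\|>2R$, then $\|\hat x-\xs\|>R$. If $\|\hat x\|\le2R$, then Lemma \ref{lem:far} gives
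$$\|\hat x-\xs\|\ge\frac{3\delta}{40}-\frac\delta{50}>\frac\delta{20}.$$
So the success probability, averaged over the matrices, is at most $1/10$. By Fubini's theorem, it is at most $1/10$ for some fixed $U_1,\dots,U_N$. The corresponding problem satisfies Assumption \ref{AS} by Lemma \ref{lem:class}.
\end{proof}

Combining the bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional, and consider the class defined by Assumption \ref{AS}. For all small $\delta$, the following statements hold:
\begin{itemize}
\item[(i)] $\Comp(\delta)\ge\Phi(20\delta)/3200$.
\item[(ii)] If $\chi=+\infty$, then $\Comp(\delta)\le C\,\Phi(\delta/11)$ with an absolute constant $C$. A deterministic method attains this bound even if every single product and gradient evaluation is counted.
\item[(iii)] If $\rho=0$ and $\psi(r)=\mu r^p$ with $p>2$, then $\Comp(\delta)\le C_p\,\Phi(\delta/11)$, uniformly in $\chi\in[5,+\infty]$. For $p=2$, this holds with an additional factor $\log(R/\delta)$.
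\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:low}, since $\sigma\to0$ as $\delta\to0$. By \eqref{Phi}, $\Phi(\delta)=\min\{\chi\kappa,a\Lambda/\omega(\Delta)\}$. So (ii) is Theorem \ref{thm:up}, and (iii) follows by taking the cheaper of the methods in Theorems \ref{thm:up} and \ref{thm:closed}.
\end{proof}

\begin{remark}
Part (i) applies to every discretization of System \eqref{sys} that accesses $A$ through products, whether it is explicit or implicit in $f$. No choice of $\alpha$, $\theta$, $\beta(t)$, $\epsilon(t)$ or the step sizes can improve on it, even an adaptive or random one. The bound does not cover schemes that receive exact solutions of linear systems involving $A$ at no cost.
\end{remark}

\begin{remark}
Our upper bounds use the data of Assumption \ref{AS}, including $\psi$. We do not know whether one method attains them for all $\psi$ without this knowledge. For finite $\chi$ and $\rho>0$, we do not claim that (i) is sharp.
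\end{remark}

\section{Examples}\label{sec:ex}

We write $\asymp$ for equality up to constant factors as $\delta\to0$. The spaces are infinite-dimensional, and $\psi$ is normalized as in Assumption \ref{AS}.

\begin{example}
Let $\psi(r)=\mu r^p$ with $p\ge2$.
\end{example}

Solving \eqref{D} gives
$$D_1=d\,(\delta/R)^{1/(p-1)},\qquad D_2=d\,(\mu d^{p-2}/L)^{1/(3p-2)}.$$
For $\chi=+\infty$, Theorem \ref{thm:main} yields
\begin{equation}\label{holder}
\Comp(\delta)\asymp\frac{a\Lambda}{\mu d^{p-1}}\min\Big\{\frac R\delta,\ \Big(\frac{L}{\mu d^{p-2}}\Big)^{\frac{p-1}{3p-2}}\Big\},\qquad d=\frac{\delta^2}R,
\end{equation}
with constants depending only on $p$. The two exponents of $1/\delta$ are $2p-1$ and $8(p-1)^2/(3p-2)$. The second is smaller exactly when $2p^2-9p+6<0$, that is, when
$$p<p^*=\frac{9+\sqrt{33}}4\approx3.686.$$
Multiplier ascent is therefore optimal below $p^*$, and the penalty method is optimal above it.

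For fixed finite $\chi$, $\rho=0$ and $p>2$, we have $\Comp(\delta)\asymp\chi\sqrt{L/\mu}\,\Delta^{1-p/2}$. Since $\Delta^{1-p}\asymp\delta^{-\gamma(p)}$, the exponent is $\frac{p-2}{2p-2}\gamma(p)$. The table lists some exponents of $1/\delta$.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $p=2$ & $p=3$ & $p=4$ & $p=6$\\
\hline
Some solution, $\chi=+\infty$ (upper bound) & $1$ & $2$ & $3$ & $5$\\
$\xs$, $\chi=+\infty$ & $2$ & $32/7$ & $7$ & $11$\\
$\xs$, fixed $\chi<+\infty$, $\rho=0$ & $0$ & $8/7$ & $7/3$ & $22/5$\\
\hline
\end{tabular}
\end{center}

\begin{example}
Let $\psi(r)=\mu r^2$ and $\chi=+\infty$.
\end{example}

Formula \eqref{holder} becomes
$$\Comp(\delta)\asymp\frac{a\Lambda R}{\mu\delta^2}\Big(\frac L\mu\Big)^{1/4}.$$
Thus the number of products depends on $L$, although queries to $f$ are free. This dependence comes from the selection of $\xs$. Indeed, if $f$ is placed in the proximal part in Lemma \ref{lem:any}, then $L$ disappears from the count, and $\mathcal O(a\Lambda/(\mu\delta))$ products suffice to come within $\delta$ of $S$.

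\appendix
\section{Some auxiliary results}

\begin{lemma}[\cite{BT,Tseng}]\label{A1}
Let $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ is convex with an $L_1$-Lipschitz gradient and $\Psi_2$ is proper, lower semicontinuous and convex. Set $v_0=x_0\in\operatorname{dom}\Psi_2$ and $t_0=0$, let $t_k>0$ solve $t_k^2-t_k=t_{k-1}^2$, and iterate
$$y_k=(1-t_k^{-1})x_{k-1}+t_k^{-1}v_{k-1},\qquad x_k=\prox_{\Psi_2/L_1}\big(y_k-\nabla\Psi_1(y_k)/L_1\big),$$
$$v_k=x_{k-1}+t_k(x_k-x_{k-1}).$$
Then $\Psi(x_k)-\Psi(u)\le2L_1\|x_0-u\|^2/k^2$ for every $u\in\operatorname{dom}\Psi_2$ and $k\ge1$.
\end{lemma}

\begin{proof}
We recall the argument because $u$ need not be a minimizer. The proximal gradient step satisfies
$$\Psi(x_k)\le\Psi(z)+\frac{L_1}2\big(\|z-y_k\|^2-\|z-x_k\|^2\big),\qquad\forall z.$$
Take $z=(1-t_k^{-1})x_{k-1}+t_k^{-1}u$ and use convexity. It follows that $t_k^2(\Psi(x_k)-\Psi(u))+\frac{L_1}2\|v_k-u\|^2$ is nonincreasing. Finally, $t_k\ge k/2$.
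\end{proof}

\begin{lemma}\label{A2}
For every integer $m\ge1$ there is a polynomial $q$ of degree $m-1$ such that
$$\frac12\le\Big(s+\frac{a^2}{m^2}\Big)q(s)\le1,\qquad\forall s\in[0,a^2].$$
\end{lemma}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial and put $Z(s)=T_m(1-2s/a^2)/T_m(1+2/m^2)$. The denominator is at least $3$, since $T_m$ is convex on $[1,+\infty)$, $T_m(1)=1$ and $T_m'(1)=m^2$. Thus $|Z|\le1/3$ on $[0,a^2]$, while $Z(-a^2/m^2)=1$. Take $q(s)=\frac34(1-Z(s))/(s+a^2/m^2)$.
\end{proof}

\begin{lemma}\label{A3}
Let $U$ be a Haar distributed orthogonal matrix. Make a bounded number of products with $U$ or $U^T$, each chosen from the earlier results and from side information independent of $U$. Let $E$ be the span of the arguments given to $U$ and the results returned by $U^T$. Given the side information and all the results, $U|_E$ is determined, and $U|_{E^\perp}$ is a uniformly distributed isometry onto $(UE)^\perp$.
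\end{lemma}

\begin{proof}
Argue by induction on the number of products. A new product $Uv$ reveals only the image of $\operatorname{Proj}_{E^\perp}v$. A uniform isometry conditioned on the image of one given vector is uniform between the two orthogonal complements, by invariance under the rotations fixing that vector. For a product with $U^T$, apply the same argument to the inverse isometry.
\end{proof}

\end{document}
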